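# How long to correlated equilibrium? Periods versus bits in uncoupled procedures with many players

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many periods are needed to reach an approximate correlated equilibrium when each player initially knows only his own payoff function. There are $n$ players with two actions each and payoffs in $[0,1]$, and in every period they broadcast messages simultaneously. We show that there is a constant $c>0$ such that, for $T\le cn/\log n$, the best error that can be guaranteed after $T$ periods lies between $1/(180\sqrt T)$ and $1/\sqrt T$, whether a message has one bit or $2^{cn/T}$ bits. The lower bound holds for stochastic procedures with unlimited computation, and for games whose payoffs are all 0 or 1. In this range, therefore, no uncoupled procedure improves on the rate of regret minimization by more than a constant factor. We also show that the exponent $n/T$ is best possible, up to a factor logarithmic in $1/(\varepsilon^2T)$, for every positive error $\varepsilon\le 1/(180\sqrt T)$.

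## 1. Introduction

An equilibrium describes where an interaction may come to rest, but not how the participants get there. The difficulty is that information is dispersed. In an *uncoupled* setting (Hart and Mas-Colell, 2003), whatever a player learns about the payoffs of the others has to be communicated to him.

Hart and Mansour (2010) measured this communication in $n$-person games. They showed that Nash equilibria require exponentially many bits, whereas polynomially many suffice for correlated equilibria (their Theorem 17). For correlated $\varepsilon$-equilibria they used regret minimization to obtain a bound with leading term $n^2/\varepsilon^2$ (their Theorem 30). The Nash bound has since been extended to approximate equilibria (Babichenko and Rubinstein, 2017). Here we ask how far the results on correlated equilibria can be improved.

Regret minimization (Foster and Vohra, 1997; Hart and Mas-Colell, 2000) has error of order $1/\sqrt T$ after $T$ periods. Players who follow a common procedure can do better when they are few (Syrgkanis et al., 2015). Up to logarithmic factors, the error can be brought down to $n/T$ (Daskalakis et al., 2021) and to $\sqrt n/T$ (Farina et al., 2022). These dynamics use very little of what the players know. A player who holds his entire payoff table could look ahead, or describe his behavior in many contingencies at once, and one might hope that this removes the dependence on $n$.

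The lower bounds that we know of leave this possibility open. Some concern payoff queries (Goldberg and Roth, 2016; Hart and Nisan, 2018). Others require the output to be an empirical distribution of play (Arieli and Babichenko, 2017), or assume limited computation in extensive-form games (Anagnostides et al., 2023; Peng and Rubinstein, 2024). The communication bound of Ganor and Karthik (2017) is for two players with many actions.

We show that the hope is unfounded: *with many players, every uncoupled procedure needs on the order of $1/\varepsilon^2$ periods, unless its messages are exponentially long in $\varepsilon^2n$.* For binary-action games with payoffs in $[0,1]$, our results are:

1. If $T\le cn/\log n$, then $T$ periods with messages of at most $2^{cn/T}$ bits cannot guarantee error $1/(180\sqrt T)$, even when all payoffs are 0 or 1 (Section 3).
2. One bit per player per period suffices for error $1/\sqrt T$. This is a simple variant of standard regret minimization (Section 4.1).
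3. With public randomization, error $\varepsilon$ is attainable in $T$ periods with messages of $(n/\varepsilon)^{O(1)}\big(2+1/(\varepsilon^2T)\big)^{48n/T}$ bits (Section 4.2).

The first result is the main one. Its geometry, a chain of nearly orthogonal directions that are discovered one at a time, comes from Nemirovski's (1994) bound for parallel convex optimization; see also Bubeck et al. (2019). There the chain is hidden behind an oracle. Here it must be hidden from players whose own payoff functions depend on it.

We therefore surround the chain with private decoys. Decoys of this kind appear in the round lower bounds of Dobzinski et al. (2014) and Alon et al. (2015), and the resulting communication problem is a relative of pointer chasing (Nisan and Wigderson, 1993) and hidden pointer chasing (Assadi et al., 2019). The new task is to build a game in which exponentially many decoys create no approximate equilibrium that is easy to find.

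## 2. Preliminaries

### 2.1. Game-theoretic setting

There are $n\ge2$ players, each with actions $\{-1,+1\}$. Player $i$ has a payoff function $u_i:\{-1,+1\}^n\to[0,1]$. The game is *win–lose* if all payoffs are 0 or 1.

For a joint action $x$, an action $b$, and a distribution $Q$ over joint actions, put
$$r_i(b,x)=u_i(b,x^{-i})-u_i(x),\qquad \mathrm{Reg}_i(Q)=\max_{b=\pm1}\mathbf E_Q[r_i(b,x)].$$
Then $Q$ is a *correlated $\varepsilon$-equilibrium* if $\mathrm{Reg}_i(Q)\le\varepsilon$ for all $i$. Since $r_i(b,x)=0$ when $x_i=b$, these are the inequalities of Aumann (1974), relaxed by $\varepsilon$.

For $x,y\in\mathbb R^n$ we use the normalized inner product $\langle x,y\rangle=\frac1n\sum_i x_iy_i$. We write $\log$ for $\log_2$.

### 2.2. Correlated equilibrium procedures

A *$(T,B)$-procedure*, where $T,B\ge1$, lasts $T$ periods. In each period all players simultaneously broadcast $B$ bits each. A message may be any function of the sender's payoff function, the messages of earlier periods, and public and private random coins. At the end each player outputs a distribution over joint actions.

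The procedure *reaches a correlated $\varepsilon$-equilibrium* on a family of games if, for each game in the family, with probability at least $2/3$ all players output the same correlated $\varepsilon$-equilibrium. The case $B=1$ is communication through actions, as in Hart and Mansour (2010), and $T$ is then their time communication complexity.

### 2.3. Communication complexity background

Order the messages of a deterministic protocol by period, and within a period by player. The inputs that produce a given initial sequence of messages form a product set (Kushilevitz and Nisan, 1997). Hence independent inputs remain independent given that sequence, and each further message changes the conditional law of its sender's input only. We call this the *rectangle property*.

We use Hoeffding's (1963) bounds in the following form. If $Y$ takes values in an interval of length 2, then $\mathbf E e^{\theta(Y-\mathbf EY)}\le e^{\theta^2/2}$. A sum of $n$ independent such variables exceeds its mean by $\eta n$ with probability at most $e^{-\eta^2n/2}$. The next lemma is a standard consequence.

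**Lemma 1.** *Let $Y_1,\dots,Y_k$ be independent with mean zero, each taking values in an interval of length 2. If an event $E$ satisfies $\mathbf E[Y_j\mid E]\ge\eta>0$ for all $j$, then $k\le 2\eta^{-2}\ln(1/\mathbf P[E])$.*

**Proof.** By Jensen's inequality, $e^{k\eta^2}\le\mathbf E[e^{\eta\sum_jY_j}\mid E]\le e^{k\eta^2/2}/\mathbf P[E]$. $\square$

## 3. The lower bound

Put $c=10^{-9}$; we have not optimized the constants.

**Theorem 2.** *Let $1\le T\le cn/\log n$. There is a probability distribution over $n$-person binary-action win–lose games with the following property. For every $(T,B)$-procedure with $B\le2^{cn/T}$, the output $Q$ of player 1 satisfies*
$$\frac1n\sum_{i=1}^n\mathrm{Reg}_i(Q)>\frac1{180\sqrt T}$$
*with probability at least $1-n^{-2}$.*

**Corollary 3.** *The following hold both for win–lose games and for all games with payoffs in $[0,1]$.*

*(i) Suppose that $0<\varepsilon\le1/180$, $c\varepsilon^2n\ge\log n$, and $1\le B\le 2^{c\varepsilon^2n}$. Then the least number of periods in which a correlated $\varepsilon$-equilibrium can be reached lies between $(180\varepsilon)^{-2}$ and $\lceil\varepsilon^{-2}\rceil$.*

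*(ii) With messages of length polynomial in $n$, reaching an exact correlated equilibrium takes $\Omega(n/\log n)$ periods.*

**Proof.** For (i), apply Theorem 2 with $T=\lfloor(180\varepsilon)^{-2}\rfloor$, and Proposition 9 below. For (ii), if $B\le n^a$ with $a\ge1$, take $T=\lfloor cn/(a\log n)\rfloor$. $\square$

The last choice of $T$ also shows that a procedure with polynomially long messages can guarantee error $f(n)(\log 2T)^{O(1)}/T$ for all $T$ only if $f(n)\ge\sqrt n/(\log n)^{O(1)}$. Up to logarithms, this matches the factor $\sqrt n$ of Farina et al. (2022).

The plan of the proof is as follows. The game contains a chain of sign vectors $w_1,\dots,w_L$, with $L$ slightly larger than $T$. Once the joint action is correlated with $w_1,\dots,w_{t-1}$, the players want to move toward $w_t$. Their average regret for not playing the majority of the chain stays of order $1/\sqrt L$ until the end of the chain is found. Because of the decoys, however, they can find only one link per period.

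### 3.1. The games

Let $L$ be the odd number in $\{T+3,T+4\}$, so that $L\le5T$. Put
$$\delta=\frac1{40\sqrt L},\qquad M=\big\lfloor e^{\delta^2n/4000}\big\rfloor,\qquad N=M^{11},\qquad q=M^{-2},\qquad \beta=\frac{500\ln M}{\delta}.$$
The assumption on $T$ gives $2^{cn/T}\ge n$. The choice of $c$ then gives
$$M\ge2^{20cn/T}\ge n^{20},\qquad \delta^2n\ge4000,\qquad L\le n,\qquad e^{\beta\delta}=M^{500},\qquad \frac\beta n\le\frac\delta8. \tag{1}$$

**Directions.** For each *level* $t\in\{1,\dots,L\}$ and each $j\in\{1,\dots,N\}$, draw a vector $v_{t,j}\in\{-1,+1\}^n$. Draw also indices $J=(J_1,\dots,J_L)$ from $\{1,\dots,N\}$. All these draws are uniform and independent. Put
$$w_t=v_{t,J_t},\qquad x^*_i=\operatorname{sign}\sum_{t=1}^Lw_t(i).$$
We may think of all the vectors $v_{t,j}$, and of $J_1$, as public.

**Tables.** Player $i$ has a table $D_{i,t}\in\{-1,0,+1\}^N$ for each level $t<L$. First all entries are drawn independently, equal to $+1$ and to $-1$ with probability $q$ each. Then each level $t<L$ is *planted*: for every $i$, we overwrite
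$$D_{i,t}(J_t):=w_{t+1}(i).$$
Player $i$ *holds* $(t,j)$ if $D_{i,t}(j)\ne0$. A pair $(t,j)$ with $j\ne J_t$ is a *decoy*.

**The private walk.** For $x\in[-1,1]^n$ let
$$e_{t,j}(x)=\exp\big(\beta(\langle v_{t,j},x\rangle-10\delta)\big).$$
The walk of player $i$ starts at level 1, carrying the sign $w_1(i)$. At a level $t<L$ it chooses at random among the following options, with probabilities proportional to their weights:

- Stop. This has weight 1.
- For each $(t,j)$ that $i$ holds: replace the sign by $D_{i,t}(j)$ and go to level $t+1$. This has weight $e_{t,j}(x)$.

At level $L$ the walk stops. Let $f_i(x)$ be the expected final sign, and let $f=(f_1,\dots,f_n)$.

**The public correction.** A joint action that is correlated with many decoys could mislead many players at once. We counter this by pushing away from such actions. A *crowd* $S$ is a set of 41 pairs $(t,j)$ with the same level $t\le L$. Let $v_S$ be the average of their 41 vectors, and put
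$$e_S(x)=\exp\big(\beta(\langle v_S,x\rangle-8\delta)\big),\qquad F(x)=\frac{f(x)-\sum_Se_S(x)\,v_S}{1+\sum_Se_S(x)}\in[-1,1]^n,$$
where the sums run over all crowds.

**Payoffs.** Let $G_i(x^{-i})=F_i(0,x^{-i})$. For every $i$ and $x^{-i}$, independently draw a sign $g_i(x^{-i})$ with mean $G_i(x^{-i})$. Define
$$u_i(x)=\begin{cases}1,&\text{if }x_i=g_i(x^{-i}),\\0,&\text{otherwise.}\end{cases}$$

Thus $u_i$ is determined by the vectors $v_{t,j}$, the index $J_1$, the tables of player $i$, and coins of his own. Write $G(x)$ and $g(x)$ for the vectors with coordinates $G_i(x^{-i})$ and $g_i(x^{-i})$. The average regret for not playing $x^*$ is
$$\rho(x):=\frac1n\sum_ir_i(x_i^*,x)=\frac12\langle g(x),x^*-x\rangle. \tag{2}$$

### 3.2. Regret before the end of the chain

Call the directions and tables *typical* if:

- (a) $20\delta\le\langle w_t,x^*\rangle\le41\delta$ for all $t$;
- (b) $\langle v_{t,j},x^*\rangle\le\delta$ for every decoy $(t,j)$;
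- (c) every decoy is held by at most 12 players.

**Lemma 4.** *The directions and tables are typical with probability at least $1-2/M$.*

**Proof.** Let $\Sigma$ be a sum of $L$ independent uniform signs. By symmetry, the products $w_t(i)x_i^*$ have mean $\alpha=\mathbf E|\Sigma|/L$, and they are independent over $i$. From $\mathbf E\Sigma^2=L$, $\mathbf E\Sigma^4\le3L^2$, and Hölder's inequality, we get $\sqrt{L/3}\le\mathbf E|\Sigma|\le\sqrt L$. Hence $21\delta\le\alpha\le40\delta$.

Given $J$, the vector of a decoy is independent of $x^*$. By Hoeffding's inequality, (a) or (b) therefore fails with probability at most $2LNe^{-\delta^2n/2}\le1/M$.

A given decoy has 13 or more holders with probability at most $(2nq)^{13}\le M^{-13}$. There are at most $LN\le M^{12}$ decoys, so (c) fails with probability at most $1/M$. $\square$

The exponential weights ensure that a player's own action has little effect on $F_i$. This is the stability used in the exponential mechanism of McSherry and Talwar (2007). It is important that the effect does not accumulate over the levels.

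**Lemma 5.** *For every joint action $x$ and every player $i$, $|F_i(x)-G_i(x^{-i})|\le\delta/2$.*

**Proof.** All derivatives are with respect to $x_i$. Put $\ell=\beta/n$. The logarithmic derivative of every weight is at most $\ell$ in absolute value.

Consider an average, with such weights, of quantities in $[-1,1]$. Its derivative is the average of their derivatives, plus their covariance with the logarithmic derivatives of the weights. This covariance is at most $\ell$ in absolute value.

Let $a_t$ be the probability that the walk of $i$ stops at level $t$ once it is there. Then $|a_t'|\le\ell a_t$. Let $\varphi_1=w_1(i)$. For $t>1$, let $\varphi_t$ be the weighted average of the nonzero entries of $D_{i,t-1}$, or 0 if there are none. Then $|\varphi_t'|\le\ell$, and
$$f_i=\sum_{t=1}^L\varphi_t\,a_t\prod_{s<t}(1-a_s).$$
The partial derivative of this expression in $a_t$ is at most $2\prod_{s<t}(1-a_s)$ in absolute value. Therefore
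$$|f_i'|\le\ell+2\ell\sum_ta_t\prod_{s<t}(1-a_s)=3\ell.$$
Finally, $F_i$ is a weighted average of $f_i$ and constants. So $|F_i'|\le4\ell\le\delta/2$ by (1). $\square$

Say that $(t,j)$ is *active* at $x$ if $\langle v_{t,j},x\rangle\ge9\delta$. Say that $x$ is *crowded* if some level has at least 41 active pairs. Let $\Lambda(x)$ be empty if $x$ is crowded, and otherwise let it be the set of $j$ such that $(L,j)$ is active. Then $|\Lambda(x)|\le40$, and $\Lambda(x)$ depends only on $x$ and the vectors $v_{t,j}$.

**Lemma 6.** *Suppose that the directions and tables are typical. Then every joint action $x$ with $J_L\notin\Lambda(x)$ satisfies $\langle G(x),x^*-x\rangle\ge3\delta$.*

**Proof.** Call $\langle y,x^*-x\rangle$ the *gain* of a vector $y\in[-1,1]^n$. Every gain is at least $-2$. By Lemma 5 the gains of $F(x)$ and $G(x)$ differ by at most $\delta$, so it suffices to show that $F(x)$ has gain at least $4\delta$.

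The vector $F(x)$ is a weighted average of $f(x)$ and the vectors $-v_S$, and the total weight is at least 1. We show that all but a fraction $2/M$ of this weight is on vectors of gain at least $5\delta$. The gain of $F(x)$ is then at least $5\delta-6/M\ge4\delta$.

*The crowds.* A crowd contains at most one pair that is not a decoy, so $\langle v_S,x^*\rangle\le2\delta$ by (a) and (b). Hence $-v_S$ has gain at least $5\delta$ whenever $\langle v_S,x\rangle\ge7\delta$. The remaining crowds have total weight at most $LN^{41}M^{-500}\le1/M$.

If $x$ is crowded, some crowd has weight at least $M^{500}$. Then $f(x)$ carries at most a fraction $1/M$ of the weight, and we are done. So assume that $x$ is not crowded. It remains to show that $f(x)$ has gain at least $5\delta$.

*The walk without decoys.* Consider the *ideal* walk, from which the decoys are deleted. It stops at level $t$ with a probability $\lambda_t$ that is the same for all players, and its final sign for player $i$ is then $w_t(i)$. The vector of its expected final signs is thus $f^\circ=\sum_t\lambda_tw_t$.

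By (a), $w_t$ has gain at least $9\delta$ unless $\langle w_t,x\rangle>11\delta$. This exception cannot occur for $t=L$, because $J_L\notin\Lambda(x)$. For $t<L$ it implies $\lambda_t\le M^{-500}$. So $f^\circ$ has gain at least $9\delta-3LM^{-500}\ge8\delta$.

*The effect of the decoys.* Let $\theta_{i,t}$ be the probability that the walk of $i$ chooses a decoy when it is at level $t$, and put $\theta_{i,0}=\theta_{i,L}=0$. We generate the two walks together. At each level $t<L$, draw the choice of the ideal walk. Then, independently and with probability $\theta_{i,t}$, replace this choice in the real walk by a decoy held by $i$, chosen in proportion to the weights. This gives the real walk its correct law.

Suppose that the ideal walk stops at level $t$. The real walk also reaches level $t$, since a replacement never makes it stop. If there is no replacement at level $t-1$ or $t$, the two walks end with the same sign. Hence
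$$|f_i(x)-f_i^\circ|\le2\sum_t\lambda_t(\theta_{i,t-1}+\theta_{i,t}).$$

Each level has at most 40 active decoys, and by (c) at most 480 players hold any of them. Every other player has $\theta_{i,t}\le NM^{-500}\le1/n$. Thus $\sum_i\theta_{i,t}\le481$ for every $t$, and $\sum_i|f_i(x)-f_i^\circ|\le1924$. The gains of $f(x)$ and $f^\circ$ therefore differ by at most $3848/n\le\delta$, so $f(x)$ has gain at least $7\delta$. $\square$

### 3.3. One link per period

Fix a $(T,B)$-procedure with $B\le2^{cn/T}$. Add one period, in which player 1 draws a joint action $X$ from his output $Q$ and broadcasts it. The extended protocol has $R=T+1$ periods and sends $nTB+n\le M$ bits in all.

**Lemma 7.** $\mathbf P[J_L\in\Lambda(X)]\le1/M$.

**Proof.** Fix the vectors $v_{t,j}$, all coins of the extended protocol, and the coins used to draw the signs $g_i$. We obtain a deterministic protocol in which the input of player $i$ consists of $J_1$ and his tables.

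For $0\le s\le L-1$, let $\mathbf P_s$ be the law under which only levels $1,\dots,s$ are planted. The true law is $\mathbf P_{L-1}$. Under $\mathbf P_s$ the inputs are independent given $J$, and their law depends on $J$ only through $J_1,\dots,J_{s+1}$.

Let $\pi_r$ be the transcript of the first $r$ periods. Let $d(r,s)$ be the total variation distance between the laws of $(J,\pi_r)$ under $\mathbf P_s$ and under $\mathbf P_{s-1}$. Clearly $d(0,s)=0$. We will prove that
$$d(r,s)\le d(r-1,s-1)+\frac{10n}{M^2}\qquad(1\le r\le R,\ \ 2\le s\le L-1). \tag{3}$$
Since $L\ge R+2$, this gives $d(R,L-1)\le10nR/M^2$. Under $\mathbf P_{L-2}$ the index $J_L$ is uniform and independent of the transcript. Hence
$$\mathbf P[J_L\in\Lambda(X)]\le\frac{40}N+\frac{10nR}{M^2}\le\frac1M .$$

We prove (3) in three steps.

*Step 1: the likelihood ratio.* Write $\pi_r=(\pi_{r-1},m_1,\dots,m_n)$. Let $E_i$ be the event that the input of player $i$ is consistent with this transcript. That is, when faced with the histories in $\pi_{r-1}$, he sends his messages in $\pi_{r-1}$ and then sends $m_i$. The event $E_i$ is specified by $(\pi_{r-1},m_i)$, and the transcript occurs exactly when all the $E_i$ do.

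Overwriting an independent table entry has the same effect as conditioning on its value. So, whenever the denominator on the left is positive, Bayes' rule gives
$$\frac{\mathbf P_s[\pi_r\mid J]}{\mathbf P_{s-1}[\pi_r\mid J]}=\prod_{i=1}^n\frac{\mathbf P_{s-1}[D_{i,s}(J_s)=w_{s+1}(i)\mid E_i,J]}{q}. \tag{4}$$

*Step 2: few entries have been exposed.* Let $\mu_i=\mathbf P_{s-1}[E_i\mid J]$. If $\mu_i<q2^{-M}$, put $K_i=\emptyset$. Otherwise let $K_i$ be the set of indices $j$ such that
$$\mathbf P_{s-1}[D_{i,s}(j)=\sigma\mid E_i,J]<q(1-q)\quad\text{for some }\sigma\in\{-1,+1\}.$$
For each $\sigma$, apply Lemma 1 to the variables $q-\mathbf 1\{D_{i,s}(j)=\sigma\}$, with $\eta=q^2$. Since $\ln(2^M/q)\le M$, we obtain $|K_i|\le4M^9$.

There are at most $2^M$ transcripts, and $\mu_i\ge\mathbf P_{s-1}[\pi_r\mid J]$ for every $i$. So the $\mathbf P_{s-1}$-probability that some $\mu_i$ is below $q2^{-M}$ is at most $q$. If none is, and $J_s\notin\bigcup_iK_i$, then the ratio (4) is at least $(1-q)^n\ge1-nq$.

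The distance $d(r,s)$ is the $\mathbf P_{s-1}$-expectation of the positive part of one minus this ratio. Therefore
$$d(r,s)\le(n+1)q+\mathbf P_{s-1}\Big[J_s\in\bigcup_iK_i\Big]. \tag{5}$$

*Step 3: the exposed entries miss $J_s$.* Under $\mathbf P_{s-1}$, the law of the input of player $i$ depends on $J$ only through $J_{<s}=(J_1,\dots,J_{s-1})$ and the single bit $h_i=w_s(i)$. Thus $K_i$ is a function of $(\pi_{r-1},m_i,J_{<s},h_i)$. By the rectangle property, the law of $m_i$ given $(J,\pi_{r-1})$ depends only on $(\pi_{r-1},J_{<s},h_i)$.

We may therefore write
$$\mathbf P_{s-1}[j\in K_i\mid J,\pi_{r-1}]=k_i(j;\pi_{r-1},J_{<s},h_i),$$
setting $k_i=0$ on arguments that do not occur. For all arguments, $\sum_jk_i(j;\cdot)\le4M^9$. Define
$$\psi(J,\pi_{r-1})=\min\Big\{1,\ \sum_{i=1}^n\sum_{h=\pm1}k_i(J_s;\pi_{r-1},J_{<s},h)\Big\}.$$

The last term of (5) is at most $\mathbf E_{s-1}\psi$. Since $0\le\psi\le1$, this is at most $d(r-1,s-1)+\mathbf E_{s-2}\psi$. Under $\mathbf P_{s-2}$, the index $J_s$ is uniform and independent of $(\pi_{r-1},J_{<s})$. Hence
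$$\mathbf E_{s-2}\psi\le\frac{2n\cdot4M^9}N=\frac{8n}{M^2}.$$
Together with (5), this proves (3). $\square$

### 3.4. Win–lose payoffs

Replacing $G$ by the random signs $g$ may lower the regret at a few joint actions. Call $x$ *spoiled* if $\langle G(x)-g(x),x^*-x\rangle>\delta$. We show that the players are unlikely to find such an action.

**Lemma 8.** $\mathbf P[X\text{ is spoiled}]\le1/M$.

**Proof.** This time fix the directions, the indices $J$, the tables, and the coins of the extended protocol. We obtain a deterministic protocol with independent inputs $g_1,\dots,g_n$. Put
$$Y_i(x)=\tfrac12\big(G_i(x^{-i})-g_i(x^{-i})\big)(x_i^*-x_i).$$
Each $Y_i(x)$ has mean zero and lies in an interval of length 2. The action $x$ is spoiled exactly when $\sum_iY_i(x)>\delta n/2$.

Let $\tau$ be an initial sequence of messages. Say that $x$ is *marked* at $\tau$ if $\mathbf E[Y_i(x)\mid\tau]\ge\delta/8$ for some $i$. Nothing is marked at the empty sequence.

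For fixed $i$, the variable $Y_i(x)$ vanishes when $x_i=x_i^*$, and the remaining $Y_i(x)$ are independent. By Lemma 1, at most $128n\delta^{-2}\ln(1/\mathbf P[\tau])$ actions are marked at $\tau$. After any fixed number of messages, $\mathbf E\ln(1/\mathbf P[\tau])\le M$, because at most $M$ bits have been sent. There are at most $n^2$ messages, and $\delta^{-2}\le n$. So the expected number of actions that are ever marked is at most $128n^4M\le M^2$.

Now suppose that $x$ is not marked at any proper prefix of $\tau$. By the rectangle property, the $Y_i(x)$ are independent given $\tau$, and their conditional means are below $\delta/8$, except possibly for the sender of the last message. The sum of these means is at most $\delta n/8+2\le\delta n/4$. Hoeffding's inequality gives
$$\mathbf P[x\text{ is spoiled}\mid\tau]\le e^{-\delta^2n/32}\le M^{-125}.$$

Apply this bound to each action at the moment it is first marked. If $X$ is never marked, apply it also to $X$ at the full transcript. The probability that $X$ is spoiled is then at most $(M^2+1)M^{-125}\le1/M$. $\square$

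**Proof of Theorem 2.** Suppose that the directions and tables are typical, that $J_L\notin\Lambda(X)$, and that $X$ is not spoiled. Then Lemma 6 and (2) give $\rho(X)\ge\delta$. By Lemmas 4, 7 and 8,
$$\mathbf E\big[Q\{x:\rho(x)<\delta\}\big]=\mathbf P[\rho(X)<\delta]\le\frac4M.$$
By Markov's inequality, $Q\{x:\rho(x)<\delta\}\le\delta/4$ except with probability $16/(M\delta)\le n^{-2}$. In that case, since $\rho\ge-1$,
$$\frac1n\sum_i\mathrm{Reg}_i(Q)\ge\mathbf E_Q[\rho]\ge\delta-(1+\delta)\frac\delta4\ge\frac\delta2\ge\frac1{80\sqrt{5T}}>\frac1{180\sqrt T}.\qquad\square$$

## 4. Upper bounds

We now show that neither the error nor the message length in Theorem 2 can be substantially increased.

For $p\in[0,1]^n$, let $P_p$ be the product distribution under which $x_i=+1$ with probability $p_i$. Put $\Delta_i(p)=\mathbf E_{P_p}[u_i(+1,x^{-i})-u_i(-1,x^{-i})]\in[-1,1]$. Then
$$\mathbf E_{P_p}[r_i(+1,x)]=(1-p_i)\Delta_i(p),\qquad \mathbf E_{P_p}[r_i(-1,x)]=-p_i\Delta_i(p). \tag{6}$$

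### 4.1. One bit per period

Each player privately runs projected gradient ascent (Zinkevich, 2003), and uses his bit to keep a public mixed action close to his private one.

**Proposition 9.** *For all $n$ and $T$, there is a deterministic $(T,1)$-procedure that reaches a correlated $(1/\sqrt T)$-equilibrium in every binary-action game with payoffs in $[0,1]$.*

**Proof.** Let $\eta=1/(4\sqrt T)$, and let $[\cdot]$ denote projection onto $[0,1]$. Start with $z_i^1=p_i^1=1/2$. In period $t$ the vector $p^t$ is public. Player $i$ computes
$$z_i^{t+1}=[z_i^t+\eta\Delta_i(p^t)]$$
and broadcasts the sign $\sigma_i$ of $z_i^{t+1}-p_i^t$, with $+1$ for a tie. Everyone then sets $p_i^{t+1}=[p_i^t+\eta\sigma_i]$. By induction, $|p_i^t-z_i^t|\le\eta$ for all $t$.

For $a\in\{0,1\}$ we have
$$(z_i^{t+1}-a)^2\le(z_i^t-a)^2-2\eta(a-z_i^t)\Delta_i(p^t)+\eta^2.$$
Summing over $t$, and then replacing $z_i^t$ by $p_i^t$, gives
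$$\sum_{t=1}^T(a-p_i^t)\Delta_i(p^t)\le\frac1{8\eta}+\frac{\eta T}2+\eta T\le\sqrt T.$$
By (6), the players may output $Q=\frac1T\sum_tP_{p^t}$. $\square$

The output is an average of product distributions rather than an empirical distribution of pure play. There is thus no conflict with the $\Omega(\log n)$ bound of Arieli and Babichenko (2017).

### 4.2. Fewer periods with longer messages

**Theorem 10.** *For all $n\ge2$, $T\ge1$ and $0<\varepsilon\le1$, there is a public-coin $(T,B)$-procedure that reaches a correlated $\varepsilon$-equilibrium in every binary-action game with payoffs in $[0,1]$, where*
$$B\le(n/\varepsilon)^{O(1)}\Big(2+\frac1{\varepsilon^2T}\Big)^{48n/T}.$$

Consequently, when $T\le cn/\log n$ and $0<\varepsilon\le1/(180\sqrt T)$, the least sufficient message length satisfies
$$\frac{cn}T<\log B\le O\Big(\frac nT\log\frac1{\varepsilon^2T}\Big).$$
In particular, $B=2^{\Theta(n/T)}$ when $\varepsilon\sqrt T$ is a fixed small constant.

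Like the algorithm of Papadimitriou (2005), the procedure cuts away the dual vectors of Hart and Schmeidler (1989). It combines a center in the style of analytic-center methods (Goffin et al., 1996) with the idea of treating a whole neighborhood in one step (Carmon et al., 2020).

Put
$$\eta=\frac\varepsilon6,\qquad a=2+\frac1{\varepsilon^2T},\qquad \gamma=\frac{6n\ln a}T,\qquad \kappa=\frac\eta{\sqrt{3n\gamma}}.$$
Round all payoffs down to multiples of $\eta$. This changes each regret by at most $\eta$. Let $r(x)=(r_i(b,x))_{i,b}\in[-1,1]^{2n}$ be the vector of regrets in the rounded game.

Let $\mathcal Y$ be the set of vectors $y=(y_i^+,y_i^-)_i$ whose coordinates are at least $\eta/(2n)$ and sum to 1. For $y\in\mathcal Y$ put
$$W_i=y_i^++y_i^-,\qquad p_i(y)=\frac{y_i^+}{W_i},\qquad h_i=2\sqrt{y_i^+y_i^-}\le W_i,\qquad \Phi(y)=-\sum_i\ln(\kappa+h_i).$$

**Lemma 11.** *Let $y$ minimize $\Phi$ on a convex subset of $\mathcal Y$, and let $y'$ be a point of that subset with $\Phi(y')\le\Phi(y)+\gamma$. Then*
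$$P_{p(y)}\{x:y'\cdot r(x)<3\eta\}\ge\eta^2e^{-8\gamma}.$$

**Proof.** Unprimed quantities refer to $y$ and primed ones to $y'$. Define
$$\hat h_i=y_i'^+\sqrt{y_i^-/y_i^+}+y_i'^-\sqrt{y_i^+/y_i^-},\qquad \chi_i=\frac{|p_i'-p_i|}{\sqrt{p_i(1-p_i)}},\qquad d_i=\ln\frac{\kappa+\hat h_i}{\kappa+h_i'}.$$
Expanding the squares gives $\hat h_i^2-h_i'^2=(W_i'\chi_i)^2$. Hence $d_i\ge0$, and
$$(W_i'\chi_i)^2\le(\kappa+\hat h_i)^2-(\kappa+h_i')^2\le(\kappa+W_i')^2(e^{2d_i}-1). \tag{7}$$

The optimality condition $\nabla\Phi(y)\cdot(y'-y)\ge0$ reads $\sum_i(\hat h_i-h_i)/(\kappa+h_i)\le0$. Since $\ln(1+z)\le z$, it follows that $\sum_i\ln\frac{\kappa+\hat h_i}{\kappa+h_i}\le0$. Therefore
$$\sum_id_i\le\Phi(y')-\Phi(y)\le\gamma.$$

Call $i$ *heavy* if $W_i'\ge\kappa$, and *light* otherwise. For heavy $i$, (7) gives
$$1+\chi_i^2\le1+4(e^{2d_i}-1)\le e^{8d_i}.$$
For light $i$, (7) and $|p_i'-p_i|\le\min\{1,\chi_i/2\}$ give
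$$W_i'|p_i'-p_i|\le\kappa\min\big\{1,\sqrt{e^{2d_i}-1}\big\}\le\kappa\sqrt{3d_i}.$$

Let $p''$ agree with $p'$ on the heavy players and with $p$ on the light ones. By (6) and the Cauchy–Schwarz inequality,
$$\mathbf E_{P_{p''}}[y'\cdot r(x)]=\sum_iW_i'(p_i'-p_i'')\Delta_i(p'')\le\kappa\sqrt{3n\gamma}=\eta.$$
Let $E=\{x:y'\cdot r(x)<3\eta\}$. As $y'\cdot r(x)\ge-1$, Markov's inequality gives $P_{p''}(E)\ge2\eta/(1+3\eta)\ge\eta$. A second use of Cauchy–Schwarz yields
$$\eta^2\le P_p(E)\sum_x\frac{P_{p''}(x)^2}{P_p(x)}=P_p(E)\prod_{i\text{ heavy}}(1+\chi_i^2)\le P_p(E)\,e^{8\gamma}.\qquad\square$$

**Proof of Theorem 10.** By Proposition 9 we may assume that $T\le\varepsilon^{-2}$.

We use the net theorem (Haussler and Welzl, 1987; Blumer et al., 1989): for a family of sets of VC dimension at most $d$, a sample of $O\big(\mu^{-1}(d\ln(2/\mu)+\ln(1/\zeta))\big)$ independent points meets every set in the family of probability at least $\mu$, except with probability $\zeta$. The sets $\{x:y\cdot r(x)<3\eta\}$ are preimages of half-spaces in $\mathbb R^{2n}$, so we may take $d=2n+1$. Let $m$ be the sample size for $\mu=\eta^2e^{-8\gamma}$ and $\zeta=1/(3T)$.

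Start with $\mathcal Y_0=\mathcal Y$. In period $t$, if $\mathcal Y_{t-1}$ is nonempty, the players select a minimizer $y$ of $\Phi$ on it by a common rule. They publicly draw $m$ joint actions from $P_{p(y)}$, and each player broadcasts his two regrets at each of them. They then put
$$\mathcal Y_t=\{y'\in\mathcal Y_{t-1}:y'\cdot r(x)\ge3\eta\text{ for every sampled }x\}.$$
These sets are compact and convex. A message has $O(m\log(2/\varepsilon))$ bits, which is within the stated bound because $e^{8\gamma}=a^{48n/T}$.

With probability at least $2/3$, all the samples have the net property. By Lemma 11, each period then either empties the current set or raises the minimum of $\Phi$ on it by more than $\gamma$. Since $\sum_ih_i\le1$, the values of $\Phi$ on $\mathcal Y$ lie in an interval of length
$$n\ln\Big(1+\frac1{\kappa n}\Big)=n\ln\Big(1+6\sqrt{\frac{18\ln a}{\varepsilon^2T}}\Big)\le n\ln(26a)\le6n\ln a=T\gamma.$$
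Hence the set is empty after at most $T$ periods.

Thus every $y\in\mathcal Y$ has $y\cdot r(x)<3\eta$ for some sampled $x$. By the minimax theorem there is a distribution $Q$ on the sampled actions with $y\cdot\mathbf E_Q[r(x)]\le3\eta$ for all $y\in\mathcal Y$. All players can compute the same such $Q$ from the public information.

Take $y$ to be $1-\eta$ times a coordinate vector plus $\eta$ times the uniform vector. This shows that each coordinate of $\mathbf E_Q[r(x)]$ is at most $5\eta$. In the original game, every regret is therefore at most $6\eta=\varepsilon$. $\square$

## 5. Extensions

### 5.1. Expected time

The stochastic procedures of Hart and Mansour (2010) always end in an equilibrium, and are charged their expected cost. If such a procedure is stopped after three times its worst-case expected number of periods, it succeeds with probability at least $2/3$. The lower bounds of Corollary 3 therefore hold for the expected number of periods as well, up to a constant factor.

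### 5.2. Weaker requirements

Theorem 2 bounds the average regret, and it uses the output of one player only. So it still applies if only one player needs to know the equilibrium. With $2\varepsilon$ in place of $\varepsilon$, it also applies if a fraction $\varepsilon$ of the players are exempt from the equilibrium inequalities.

### 5.3. Open questions

The payoff functions in our construction are correlated through the chain. We do not know whether $\Omega(1/\varepsilon^2)$ periods can be necessary under a known prior that is independent across players.

Proposition 9 uses $n\lceil\varepsilon^{-2}\rceil$ bits in all. We have shown that its number of periods is optimal up to a constant factor when $n$ is large, but not that its number of bits is.

Finally, we do not know whether the factor $\log(1/(\varepsilon^2T))$ in the exponent of Theorem 10 is needed.
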